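\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{\bf Exact Formulas and Optimal Model Order for Finite-Time Estimation Errors of Decentralized TD($\lambda$) Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study decentralized TD($\lambda$) learning with $p$ linear features under Markovian sampling. Guo and Hu expressed the mean-squared error of decentralized TD(0) as the output of a finite-dimensional linear time-invariant (LTI) system. We obtain an exact formula for every $\lambda\in[0,1]$ and every learning rate, using a trace-class LTI system for the joint moments of the error and the eligibility trace. The formula gives a necessary and sufficient stability condition, the exact limiting error, and a convergence rate. We then determine how far the formula can be compressed. For $\lambda>0$ and almost every problem with at least $6p+3$ states, no finite-dimensional LTI system generates the error curve, and the smallest order that reproduces the whole curve within $\varepsilon$ is $\Theta\big((\log(1/\varepsilon))^{p/(p+1)}\big)$.
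\end{abstract}

\section{INTRODUCTION}

Temporal difference (TD) learning estimates the value function of a policy from a trajectory of states and rewards \cite{Sutton}. Its general form, TD($\lambda$), moves the weights along an eligibility trace, which is a discounted sum of all past feature vectors. The parameter $\lambda$ trades approximation quality against sensitivity to noise. With linear function approximation, asymptotic convergence was established in \cite{TVR}, and finite-time upper bounds in \cite{BRS,SY}.

We consider the multi-agent version, in which agents with private rewards average their weights over a network. Upper bounds for this setting are given in \cite{Sun} for TD(0), in \cite{Doan} for TD($\lambda$), and more recently in \cite{Yang} for a tracking variant on directed networks. Exact results are scarcer. Hu and Syed \cite{HS} used the theory of Markov jump linear systems (MJLS) \cite{Costa} to compute the mean-squared error of TD(0) at every step, and Guo and Hu \cite{GH} did so for decentralized TD(0). Both analyses need a jump parameter with finitely many values, which excludes eligibility traces. Singh and Dayan \cite{SD} computed exact error curves with traces, but for lookup tables that are updated offline between episodes. To our knowledge, no counterpart of these formulas is available for online linear TD($\lambda$), even with a single agent.

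This paper extends the main theorem of \cite{GH}, and its consequences, to all $\lambda\in[0,1]$ (Theorems~\ref{thm:exact} and~\ref{thm:stab}). The resulting LTI system is infinite-dimensional. Our main result, Theorem~\ref{thm:order}, shows that this is unavoidable and gives the sharp rate of finite-dimensional approximation. The best LTI model of order $r$ has uniform-in-time error at most $\exp(-cr^{1+1/p})$ for every problem, and at least $\exp(-Cr^{1+1/p})$ for almost every problem with $\lambda>0$ and enough states. We also answer, for small learning rates, the question in \cite[Remark~2]{GH} of how the spectral gap of the network affects the convergence rate (Theorem~\ref{thm:rate}).

Our analysis borrows from the theory of analytic transfer operators. The trace formula, singular value bound, and determinant estimates used below are versions of results of Ruelle \cite{Ruelle}, Fried \cite{Fried}, and Bandtlow and Jenkinson \cite{BJ}. We include short proofs for our setting. The idea of deducing a generic lower bound from one special example, by complexifying the parameters, comes from the study of resonances \cite{Chr,BN,Jez}. Those works count resonances. Here we need a bound for one particular output sequence, within the finite-dimensional family of TD($\lambda$) problems, and we obtain it through Hankel determinants.

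\section{PRELIMINARIES}

\subsection{Notation}
We write $\otimes$ for the Kronecker product, $\vect$ for column stacking, $\mathbf 1_p$ for the all-ones vector, and $\be_1,\dots,\be_p$ for the unit vectors of $\R^p$. For a multi-index $\nu\in\mathbb N_0^p$, set $|\nu|=\sum_i\nu_i$ and $y^\nu=\prod_i y_i^{\nu_i}$, with $0^0=1$. An operator $K$ has spectral radius $\sigma(K)$ and, if compact, singular values $\varsigma_1(K)\ge\varsigma_2(K)\ge\cdots$. For a polynomial $f$, the largest modulus of a coefficient is $[f]$. The positive constants $c,C$ may depend on the problem data and may change from line to line.

\subsection{Multi-agent reinforcement learning}
There are $M\ge1$ agents, each following a fixed policy. They all observe a Markov chain $\{s^k\}$ on a set $\mathcal S$ of $n$ states, with transition matrix $P$ and an arbitrary initial distribution $\mu$. On a transition from $i$ to $j$, agent $m$ privately receives the reward $R_m(i,j)$. For a discount factor $\gamma\in(0,1)$, the agents approximate
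\[
V(s)=\E\Big[\frac1M\sum_{m=1}^M\sum_{k\ge0}\gamma^kR_m(s^k,s^{k+1})\,\Big|\,s^0=s\Big]
\]
by $\phi(s)^\tp\theta$, where $\phi(s)\in\R^p$ is a feature vector. They communicate through a weight matrix $W\in\R^{M\times M}$.

\subsection{Decentralized TD($\lambda$) with linear function approximation}
Fix $\lambda\in[0,1]$ and a learning rate $\alpha>0$. Put $\beta=\gamma\lambda<1$ and $\psi_{ij}=\gamma\phi(j)-\phi(i)$. Starting from deterministic weights $\theta_m^0$ and the trace $y^0=0$, the algorithm of \cite{Doan} is
\begin{equation}\label{eq:alg}
\begin{split}
y^{k+1}&=\beta y^k+\phi(s^k),\\
\theta_m^{k+1}&=\sum_{m'=1}^MW_{mm'}\theta_{m'}^k+\alpha y^{k+1}\big(\psi_{s^ks^{k+1}}^\tp\theta_m^k+R_m(s^k,s^{k+1})\big).
\end{split}
\end{equation}
The case $\lambda=0$ is the algorithm analyzed in \cite{GH}.

\subsection{Problem statement}
We work under the following assumptions. Primitivity of $W$ is used only in Section~\ref{sec:tuning}.

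\begin{assumption}\label{ass:W}
The matrix $W$ is doubly stochastic and primitive.
\end{assumption}

\begin{assumption}\label{ass:P}
The chain $\{s^k\}$ is irreducible and aperiodic, and the feature vectors span $\R^p$.
\end{assumption}

By \cite{TVR}, the limits
\[
\bar A=\lim_{k\to\infty}\E\big[y^{k+1}\psi_{s^ks^{k+1}}^\tp\big],\qquad
\bar{\mathbf b}=\lim_{k\to\infty}\frac1M\sum_m\E\big[y^{k+1}R_m(s^k,s^{k+1})\big]
\]
exist and $\bar A$ is Hurwitz. The TD($\lambda$) solution is $\theta^*=-\bar A^{-1}\bar{\mathbf b}$. Our goal is to compute
\[
\delta^k=\frac1M\sum_{m=1}^M\E\norm{\theta_m^k-\theta^*}^2
\]
exactly, and to find how large an LTI model of this sequence has to be.

\section{Main Analysis Framework via Transfer Operators}

\subsection{Connections between decentralized TD($\lambda$) and transfer operators}
Stack the vectors $\theta_m^k-\theta^*$ into $\xi^k\in\R^{n_\xi}$, where $n_\xi=Mp$. Let $\tilde R_{ij}\in\R^M$ have entries $R_m(i,j)+\psi_{ij}^\tp\theta^*$, and define
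\begin{align*}
T_i(y)&=\beta y+\phi(i), & A_{ij}(y)&=T_i(y)\psi_{ij}^\tp,\\
H_{ij}(y)&=W\otimes I_p+\alpha I_M\otimes A_{ij}(y), & G_{ij}(y)&=\alpha\tilde R_{ij}\otimes T_i(y).
\end{align*}
Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:jump}
\xi^{k+1}=H_{s^ks^{k+1}}(y^k)\,\xi^k+G_{s^ks^{k+1}}(y^k),\qquad y^{k+1}=T_{s^k}(y^k).
\end{equation}
This is a jump system whose jump parameter contains $y^k$, and so takes infinitely many values in general. We therefore track polynomial moments in $y^k$.

Let $b=(1+\beta)/2$ and $\Lambda=1+2\max_i\norm{\phi(i)}_\infty/(1-\beta)$. For $y\in\mathbb C^p$,
\begin{equation}\label{eq:contract}
\norm{y}_\infty\le\Lambda\quad\Longrightarrow\quad\norm{T_i(y)}_\infty\le b\Lambda .
\end{equation}
In particular, the trace never leaves the cube $\mathcal Y=[-b\Lambda,b\Lambda]^p$. Set $\chi_\nu(y)=(y/\Lambda)^\nu$. For a random vector $v$ determined by $s^0,\dots,s^k$, define
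\[
\mathbf m_k(v)=\Big(\E\big[\mathbf 1_{\{s^k=i\}}\chi_\nu(y^k)\,v\big]\Big)_{i\in\mathcal S,\ \nu\in\mathbb N_0^p}.
\]
This sequence lies in $\ell^2$, because $|\chi_\nu|\le b^{|\nu|}$ on $\mathcal Y$.

Let $F=(F_{ij})_{i,j\in\mathcal S}$ be a family of real or complex matrix polynomials in $y$, all of the same size. We define an infinite block matrix $\cL[F]$ by matching coefficients in the polynomial identity
\begin{equation}\label{eq:defL}
P_{ij}\,\chi_\nu(T_i(y))\,F_{ij}(y)=\sum_{\tau\in\mathbb N_0^p}\cL[F]_{(j,\nu),(i,\tau)}\,\chi_\tau(y).
\end{equation}
Each block is explicit by the binomial theorem. This matrix is the transpose of a transfer operator in the sense of \cite{Ruelle}.

We also need notation for paths. Given $\bi=(i_0,\dots,i_\ell)$ and $y_0=y$, put $y_{t+1}=T_{i_t}(y_t)$. For square $F_{ij}$, set
\[
P(\bi)=\prod_{t=0}^{\ell-1}P_{i_ti_{t+1}},\qquad
F_\bi(y)=F_{i_{\ell-1}i_\ell}(y_{\ell-1})\cdots F_{i_0i_1}(y_0).
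\]
We have $y_\ell=\beta^\ell y+a_\bi$, where $a_\bi=\sum_{t<\ell}\beta^{\ell-1-t}\phi(i_t)$. Let $\mathcal C_\ell$ be the set of paths with $i_\ell=i_0$. For $\bi\in\mathcal C_\ell$, the vector $y_\bi=a_\bi/(1-\beta^\ell)\in\mathcal Y$ is the limiting trace obtained by repeating the loop $\bi$.

\begin{lemma}\label{lem:L}
The matrix $\cL[F]$ has the following properties.
\begin{enumerate}
\item[(a)] If $v$ is determined by $s^0,\dots,s^k$, then $\mathbf m_{k+1}\big(F_{s^ks^{k+1}}(y^k)v\big)=\cL[F]\,\mathbf m_k(v)$.
\item[(b)] It is a trace-class operator between $\ell^2$ spaces, with $\varsigma_l(\cL[F])\le C\exp(-cl^{1/p})$.
\item[(c)] If the $F_{ij}$ are square, then for all $\ell\ge1$,
\[
\tr\big(\cL[F]^\ell\big)=\frac1{(1-\beta^\ell)^p}\sum_{\bi\in\mathcal C_\ell}P(\bi)\tr F_\bi(y_\bi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Markov property, the $(j,\nu)$ block of the left side is
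\[
\sum_i\E\big[\mathbf 1_{\{s^k=i\}}P_{ij}\chi_\nu(T_i(y^k))F_{ij}(y^k)v\big].
\]
Now substitute \eqref{eq:defL}.

(b) The $\chi_\tau$ are orthonormal on the torus $|y_1|=\dots=|y_p|=\Lambda$. By \eqref{eq:contract}, the left side of \eqref{eq:defL} has norm at most $Cb^{|\nu|}$ there. Parseval's identity shows that block row $(j,\nu)$ has Frobenius norm at most $Cb^{|\nu|}$. For $d\ge1$, setting the rows with $|\nu|>d$ to zero changes the operator by at most $Cb^{d/2}$ in norm and leaves rank at most $Cd^p$. This proves the singular value bound, which is summable.

(c) Iterating \eqref{eq:defL} gives
\[
\sum_\tau\big(\cL[F]^\ell\big)_{(j,\nu),(i,\tau)}\chi_\tau(y)=\sum_{\bi:\ i_0=i,\ i_\ell=j}P(\bi)\,\chi_\nu(\beta^\ell y+a_\bi)F_\bi(y).
\]
The trace is the sum of the diagonal entries. Hence a loop $\bi$ contributes $P(\bi)$ times the sum over $\nu$ of the coefficient of $y^\nu$ in $(\beta^\ell y+a_\bi)^\nu f(y)$, where $f=\tr F_\bi$. For a monomial $f(y)=y^\tau$, this sum equals
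\[
a_\bi^\tau\prod_{l=1}^p\sum_{\nu_l\ge\tau_l}\binom{\nu_l}{\tau_l}\beta^{\ell(\nu_l-\tau_l)}
=\frac{a_\bi^\tau}{(1-\beta^\ell)^{|\tau|+p}}=\frac{f(y_\bi)}{(1-\beta^\ell)^p}.
\]
The general case follows by linearity.
\end{proof}

The following properties of Fredholm determinants are standard \cite[Chapter~3]{Simon}.

\begin{fact}\label{fact:det}
For trace-class $K$ and $K'$, the function $z\mapsto\det(I+K'-zK)$ is entire. The determinant is multiplicative, and $|\det(I+K)|\le\prod_l(1+\varsigma_l(K))$. If $\zeta_l$ are the nonzero eigenvalues of $K$, repeated by algebraic multiplicity, then $\det(I-zK)=\prod_l(1-z\zeta_l)$. For small $z$, this equals $\exp(-\sum_{\ell\ge1}z^\ell\tr(K^\ell)/\ell)$.
\end{fact}

The logarithmic derivative of $\det(I-zK)$ has its poles exactly at the points $1/\zeta_l$. So its Taylor series $-\sum_\ell z^{\ell-1}\tr(K^\ell)$ has radius of convergence $1/\sigma(K)$. Together with Lemma~\ref{lem:L}(c), this yields
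\begin{equation}\label{eq:radius}
\sigma(\cL[F])=\limsup_{\ell\to\infty}\Big|\sum_{\bi\in\mathcal C_\ell}P(\bi)\tr F_\bi(y_\bi)\Big|^{1/\ell}.
\end{equation}

\subsection{Exact formulas for finite-time estimation errors}
Define $\pi^k=\mathbf m_k(1)$, $q^k=\mathbf m_k(\xi^k)$, and $Q^k=\mathbf m_k(\xi^k\otimes\xi^k)$. Since $y^0=0$, their initial values vanish for $\nu\ne0$. Their initial $(i,0)$ blocks are $\mu_i$, $\mu_i\xi^0$, and $\mu_i\,\xi^0\otimes\xi^0$. With arguments suppressed, \eqref{eq:jump} implies
\[
\xi^{k+1}\otimes\xi^{k+1}=(H\otimes H)(\xi^k\otimes\xi^k)+(H\otimes G+G\otimes H)\xi^k+G\otimes G.
\]
Applying Lemma~\ref{lem:L}(a) term by term gives the LTI system
\begin{equation}\label{eq:lti}
\bmat{\pi^{k+1}\\q^{k+1}\\Q^{k+1}}=\bmat{\cH_{00}&0&0\\\cH_{10}&\cH_{11}&0\\\cH_{20}&\cH_{21}&\cH_{22}}\bmat{\pi^k\\q^k\\Q^k},\qquad\delta^k=C_\delta Q^k,
\end{equation}
where $C_\delta Q=\frac1M\sum_i\vect(I_{n_\xi})^\tp Q_{i,0}$ and
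\begin{align*}
\cH_{00}&=\cL[1],&\cH_{10}&=\cL[G],&\cH_{11}&=\cL[H],\\
\cH_{20}&=\cL[G\otimes G],&\cH_{21}&=\cL[H\otimes G+G\otimes H],&\cH_{22}&=\cL[H\otimes H].
\end{align*}
We abbreviate \eqref{eq:lti} as $x^{k+1}=\cH x^k$, $\delta^k=\mathsf Cx^k$. The operator $\cH$ is trace class by Lemma~\ref{lem:L}(b).

\begin{theorem}\label{thm:exact}
For all $\lambda\in[0,1]$, $\alpha>0$, and $k\ge0$, the error of decentralized TD($\lambda$) is
\[
\delta^k=C_\delta\cH_{22}^kQ^0+\sum_{t=0}^{k-1}C_\delta\cH_{22}^{k-1-t}\big(\cH_{21}q^t+\cH_{20}\pi^t\big),
\]
where $\pi^t=\cH_{00}^t\pi^0$ and $q^t=\cH_{11}^tq^0+\sum_{u=0}^{t-1}\cH_{11}^{t-1-u}\cH_{10}\pi^u$. The value of the formula is unchanged if every operator is replaced by its finite submatrix with $|\nu|,|\tau|\le2k$.
\end{theorem}

\begin{proof}
Iterate \eqref{eq:lti}. All six families have degree at most two in $y$, so a block in \eqref{eq:defL} vanishes unless $|\tau|\le|\nu|+2$. The output reads only $\nu=0$. Hence $k$ steps involve only multi-indices of size at most $2k$.
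\end{proof}

\begin{remark}\label{rem:zero}
When $\lambda=0$, the left side of \eqref{eq:defL} is constant in $y$ for these families. The blocks with $\nu=0$ then form a closed system of order $n(1+n_\xi+n_\xi^2)$. This recovers \cite[Theorem~1]{GH}, with modes indexed by states in place of pairs of states.
\end{remark}

\subsection{Implications for algorithm performance}
Call \eqref{eq:jump} \emph{mean-square stable} if, with $G$ removed, $\E\norm{\xi^k}^2\to0$ for all initial values $s^0\in\mathcal S$, $y^0\in\mathcal Y$, and $\xi^0\in\R^{n_\xi}$. Let $\tilde\rho<1$ be the largest modulus of an eigenvalue of $P$ other than $1$, or zero if there is none.

\begin{theorem}\label{thm:stab}
The following hold for all $\lambda\in[0,1]$ and $\alpha>0$.
\begin{itemize}
\item \textbf{Stability:} The system \eqref{eq:jump} is mean-square stable if and only if
\begin{equation}\label{eq:stab}
\sigma(\cH_{22})=\limsup_{\ell\to\infty}\Big(\sum_{\bi\in\mathcal C_\ell}P(\bi)\big(\tr H_\bi(y_\bi)\big)^2\Big)^{1/\ell}<1.
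\end{equation}
\item \textbf{Steady-state error:} Under \eqref{eq:stab}, $\delta^k$ converges to
\[
\delta^\infty=C_\delta(I-\cH_{22})^{-1}(\cH_{21}q^\infty+\cH_{20}\pi^\infty),\qquad q^\infty=(I-\cH_{11})^{-1}\cH_{10}\pi^\infty,
\]
where $\pi^\infty$ is the unique fixed point of $\cH_{00}$ with $\sum_i\pi^\infty_{i,0}=1$.
\item \textbf{Convergence rate:} Under \eqref{eq:stab}, $\rho=\max\{\beta,\tilde\rho,\sigma(\cH_{11}),\sigma(\cH_{22})\}$ is less than $1$, and $|\delta^k-\delta^\infty|\le C_\varepsilon(\rho+\varepsilon)^k$ for every $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The equality in \eqref{eq:stab} is \eqref{eq:radius}. With $G$ removed, $\E\norm{\xi^k}^2=MC_\delta\cH_{22}^kQ^0$, and $Q^0\in\ell^2$ whenever $y^0\in\mathcal Y$. So \eqref{eq:stab} implies stability.

Conversely, suppose that $\sigma(\cH_{22})\ge1$. By compactness, there are $\zeta$ with $|\zeta|\ge1$ and a nonzero $v\in\ell^2$ with $v^\tp\cH_{22}=\zeta v^\tp$. The functions $v_i(y)=\sum_\nu\chi_\nu(y)v_{i,\nu}$ are analytic for $\norm y_\infty<\Lambda$ and bounded on $\mathcal Y$. They cannot all vanish on $\mathcal Y$, since all their Taylor coefficients would then be zero. Start from a pair $(s^0,y^0)\in\mathcal S\times\mathcal Y$ for which $u=\overline{v_{s^0}(y^0)}$ is nonzero. Let $\Phi^k$ be the product of the first $k$ matrices $H$ in \eqref{eq:jump}. Lemma~\ref{lem:L}(a) gives
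\[
\E\big[v_{s^k}(y^k)^\tp(\Phi^k\otimes\Phi^k)u\big]=v^\tp\cH_{22}^k\mathbf m_0(u)=\zeta^k\norm u^2.
\]
The left side has modulus at most $C\,\E\norm{\Phi^k}^2$. Hence $\E\norm{\Phi^k\xi^0}^2$ fails to tend to zero for some coordinate vector $\xi^0$.

For the other claims, note that $\sum_{\bi\in\mathcal C_\ell}P(\bi)=\tr(P^\ell)\le n$. The Cauchy--Schwarz inequality in \eqref{eq:radius} therefore gives $\sigma(\cH_{11})^2\le\sigma(\cH_{22})$. Lemma~\ref{lem:L}(c) also gives $\tr(\cH_{00}^\ell)=\sum_\nu\beta^{\ell|\nu|}\tr(P^\ell)$, so that
\[
\det(I-z\cH_{00})=\prod_\nu\det(I-z\beta^{|\nu|}P).
\]
Thus $1$ is an algebraically simple eigenvalue of $\cH_{00}$, and the others have modulus at most $\max\{\beta,\tilde\rho\}$. Under \eqref{eq:stab}, triangularity shows that $1$ is a simple eigenvalue of $\cH$ and that the rest of its spectrum lies in the disc of radius $\rho<1$. So $x^k$ converges at rate $\rho+\varepsilon$ to a fixed point of \eqref{eq:lti}. Solving for this fixed point gives the stated limit.
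\end{proof}

Operator tests for stability are also known for jump parameters in general Borel spaces \cite{CF}. Condition \eqref{eq:stab} involves only traces of finite matrices along loops of the original chain.

\section{Discussions on Model Order}

One may hope that a better choice of state would make \eqref{eq:lti} finite-dimensional, as it is for TD(0). To settle this, define the best uniform-in-time error of an LTI model of order $r$:
\[
\mathcal E_r=\inf_{\hat A\in\R^{r\times r},\ \hat x,\hat c\in\R^r}\ \sup_{k\ge0}\big|\delta^k-\hat c^\tp\hat A^k\hat x\big|.
\]
The model may depend on the problem data in any way. The sequence $\mathcal E_r$ is nonincreasing, and for $\lambda=0$ it is eventually zero by Remark~\ref{rem:zero}. Below, stochastic matrices are parametrized by their off-diagonal entries, and ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{thm:order}
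\leavevmode
\begin{enumerate}
\item[(a)] For every problem, stable or not, there is $c>0$ such that $\mathcal E_r\le\exp(-cr^{1+1/p})$ for all large $r$.
\item[(b)] Fix any $\gamma\in(0,1)$, $\lambda\in(0,1]$, $p\ge1$, $n\ge6p+3$, $M\ge1$, network $W$, initial distribution $\mu$, and initial weights. For almost every $(P,\phi,R,\alpha)$, there is $C$ such that $\mathcal E_r\ge\exp(-Cr^{1+1/p})$ for all large $r$.
\end{enumerate}
For the problems in (b), no finite-dimensional LTI system generates $\{\delta^k\}$, and
\[
\min\{r:\mathcal E_r\le\varepsilon\}=\Theta\big((\log(1/\varepsilon))^{p/(p+1)}\big)\qquad\text{as }\varepsilon\to0.
\]
\end{theorem}

The last statement follows at once from (a) and (b), which we now prove.

\subsection{Upper bound analysis}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
For small $z$, let $\Gamma(z)=\sum_k\delta^kz^k=\mathsf C(I-z\cH)^{-1}x^0$. Define the entire functions
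\[
D(z)=\det(I-z\cH),\qquad N(z)=\det(I-z\cH+x^0\mathsf C)-D(z).
\]
Since $x^0\mathsf C$ has rank one, multiplicativity gives $\det(I-z\cH+x^0\mathsf C)=D(z)(1+\Gamma(z))$. Hence $\Gamma=N/D$. Both $N$ and $D$ have real Taylor coefficients.

Let $|z|=e^t$ with $t\ge1$. By Lemma~\ref{lem:L}(b), the $l$-th singular values of $z\cH$ and $z\cH-x^0\mathsf C$ are at most $C\exp(t-cl^{1/p})$. In the product bound of Fact~\ref{fact:det}, the first $Ct^p$ factors are each at most $e^{Ct}$. For the others, the singular value is at most $C\exp(-cl^{1/p}/2)$, so their product is bounded. Thus $f=D$ and $f=N$ satisfy
\begin{equation}\label{eq:growth}
\max_{|z|=e^t}|f(z)|\le\exp(Ct^{p+1})\qquad(t\ge1).
\end{equation}
For any entire $f$ with this property, Cauchy's estimate with $t=(l/2C)^{1/p}$ bounds the $l$-th Taylor coefficient by $\exp(-cl^{1+1/p})$ for large $l$. So the Taylor polynomial $f^{(l)}$ of degree $l$ is within $C\exp(-cl^{1+1/p})$ of $f$ on the closed unit disc.

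Write $D=D_0D_1$, where the real polynomial $D_0$ collects the zeros of $D$ in the closed unit disc and $D_0(0)=1$. Then $D_1$ has no zeros in that disc. By Hermite interpolation, there is a real polynomial $N_0$ of degree less than $\deg D_0$ such that $N_1=(N-N_0D_1)/D_0$ is entire. Both $D_1$ and $N_1$ satisfy \eqref{eq:growth}, and $\Gamma=N_0/D_0+N_1/D_1$. Put
\[
\Gamma_l=N_0/D_0+N_1^{(l)}/D_1^{(l)}.
\]
For large $l$, the difference $\Gamma-\Gamma_l$ is analytic on the closed unit disc and bounded there by $C\exp(-cl^{1+1/p})$. Each of its Taylor coefficients obeys the same bound. The numerator and denominator of $\Gamma_l$ have degree at most $l+\deg D_0$. Its Taylor coefficients are therefore the output of an LTI model of order $l+\deg D_0+1$. This proves (a).
\end{proof}

\subsection{Lower bound analysis}

Hankel matrices generated by a model of order $r$ have rank at most $r$. It is therefore enough to bound Hankel determinants of $\{\delta^k\}$ from below. We show that these determinants are governed by polynomials in the problem data, each with a coefficient that is not too small. The next lemma converts such a coefficient bound into a pointwise bound.

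\begin{lemma}\label{lem:ae}
Let $f_r$ be nonzero real polynomials on $\R^d$, with $d$ fixed and $\deg f_r\le Br^2$. For almost every $x$, we have $|f_r(x)|\ge[f_r]\,r^{-5dBr^2}$ for all large $r$.
\end{lemma}

\begin{proof}
First let $d=1$. The real points within $r^{-4}$ of a complex root of $f_r$ form a set of measure at most $2Br^{-2}$. By the Borel--Cantelli lemma, almost every $x$ avoids these sets for all large $r$. For such $x$, large $r$, and each root $z$,
\[
1+|z|\le1+|x|+|x-z|\le r^5|x-z|.
\]
If $a$ is the leading coefficient, then $[f_r]\le|a|\prod_z(1+|z|)\le r^{5Br^2}|f_r(x)|$.

For $d>1$, expand $f_r$ in powers of $x_d$. One of the coefficient polynomials $g_r(x_1,\dots,x_{d-1})$ has $[g_r]=[f_r]$. Apply the induction hypothesis to $g_r$, and then the case $d=1$ in the variable $x_d$. The exceptional set is Borel, so Fubini's theorem finishes the proof.
\end{proof}

Next we isolate a part of $\delta^k$ that does not involve the network, the rewards, or the initial weights. Fix $(P,\phi)$ satisfying Assumption~\ref{ass:P}. For $k\ge1$, induction in \eqref{eq:alg} shows that $\theta_m^k$ is affine in $R$ and has degree at most $k$ in $\alpha$. Its coefficient of $\alpha^k$ is
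\[
y^k\Big(\prod_{t=1}^{k-1}\psi_{s^ts^{t+1}}^\tp y^t\Big)\big(\psi_{s^0s^1}^\tp\theta_m^0+R_m(s^0,s^1)\big).
\]
Also, $\theta^*$ is linear in $R$ and independent of $\alpha$. So $\delta^k$ is a polynomial in $(\alpha,R)$, of degree at most $2k$ in $\alpha$ and at most two in $R$.

Choose a state $\mathsf o$ with $\mu_{\mathsf o}>0$, and another state $\mathsf v$. For $k=2l+1$, the coefficient of $\alpha^{2k}R_1(\mathsf o,\mathsf v)^2$ in $\delta^k$ is $\mu_{\mathsf o}h_l/M$, where
\begin{equation}\label{eq:h}
h_l(P,\phi)=\sum_{\substack{\bi=(s^0,\dots,s^k)\\ s^0=\mathsf o,\ s^1=\mathsf v}}P(\bi)\,(y^k)^\tp y^k\prod_{t=1}^{k-1}\big(\psi_{s^ts^{t+1}}^\tp y^t\big)^2.
\end{equation}
This is a polynomial of degree at most $10l+3$ in the features and the off-diagonal entries of $P$. In particular, it can be evaluated at complex arguments.

\begin{lemma}\label{lem:key}
Let $\beta>0$ and $n\ge6p+3$. There is a positive integer $L$ such that the polynomials
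\[
f_r(P,\phi)=\det\big(h_{Lr+t+t'}(P,\phi)\big)_{t,t'=0}^{r-1}
\]
satisfy $[f_r]\ge\exp(-Cr^{2+1/p})$ for all large $r$.
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1]$ with $\kappa t^4\beta^{2t}\le1$ for all $t\ge0$, and an integer $g\ge3$ with $\beta^{8g}\le1/128$. The integer $L\ge2gp$ is chosen in Step~4. Given $r$, put
\[
J=\lceil r^{1/p}\rceil\le r,\qquad K=Lr,\qquad Z=(8gJ)^4,\qquad\kappa_i=\kappa Z^{1-i}\quad(1\le i\le p).
\]

\emph{Step 1: a curve of complex data.}
Besides $\mathsf o$ and $\mathsf v$, select distinct states $\mathsf u$, $\mathsf u_i$, and $\mathsf v_{i,d}$ for $1\le i\le p$ and $1\le d\le5$. This uses $6p+3$ states in total. Call $\mathsf u,\mathsf v$ hubs, and call $\mathsf u_i,\mathsf v_{i,d}$ leaves. For complex $\eta\ne0$, set
\begin{gather*}
\phi(\mathsf o)=\mathbf 1_p,\qquad\phi(\mathsf u_i)=\eta\be_i,\qquad\phi(\mathsf v_{i,d})=d\eta\be_i,\qquad
P_{\mathsf o\mathsf v}=P_{\mathsf u_i\mathsf u}=P_{\mathsf v_{i,d}\mathsf v}=1,\\
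P_{\mathsf u\mathsf u_i}=P_{\mathsf v\mathsf u_i}=\frac1{p\gamma^2\beta^2\eta^4},\qquad
P_{\mathsf v\mathsf v_{i,d}}=(-1)^{d-1}\binom4{d-1}\frac{\kappa_i\beta^6}{\gamma^2d^4\eta^8}.
\end{gather*}
All other features and off-diagonal entries are zero. The diagonal entries make the row sums equal to one. These data need not define a Markov chain, since they serve only as arguments of \eqref{eq:h}.

A self-loop at a hub has $\psi=0$, so paths containing one contribute nothing. Every other path of nonzero weight is at $\mathsf v$ at time $1$, with trace $\mathbf 1_p$, and then makes $l$ rounds of the form hub, leaf, hub. For some $0\le j\le l$, the first $l-j$ rounds use leaves $\mathsf v_{i,d}$ and the last $j$ use leaves $\mathsf u_i$.

A round through a leaf $s$ changes the trace from $y$ to $\beta^2y+\phi(s)$. It multiplies the product in \eqref{eq:h} by $\gamma^2\beta^2(\phi(s)^\tp y)^4$. Summing over the leaves of each type, we get
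\[
h_l=\sum_{j=0}^l\big(\mathcal V_\eta^{\,l-j}\mathcal U_\eta^{\,j}\varphi_0\big)(\mathbf 1_p),\qquad\varphi_0(y)=y^\tp y,
\]
where, for a polynomial $\varphi$,
\begin{align*}
(\mathcal U_\eta\varphi)(y)&=\frac1p\sum_iy_i^4\,\varphi(\beta^2y+\eta\be_i),\\
(\mathcal V_\eta\varphi)(y)&=\sum_i\frac{\kappa_i\beta^8y_i^4}{\eta^4}\sum_{d=1}^5(-1)^{d-1}\binom4{d-1}\varphi(\beta^2y+d\eta\be_i).
\end{align*}
The sum over $d$ is a fourth finite difference. It is divisible by $\eta^4$, and the quotient equals $(\partial_i^4\varphi)(\beta^2y)$ at $\eta=0$. Hence, along our curve, $h_l$ is a polynomial in $\eta$. Let $\bar h_l$ be its value at $\eta=0$.

\emph{Step 2: the values at $\eta=0$.}
Write $(t)_4=t(t-1)(t-2)(t-3)$. The operator $\mathcal V_0$ is diagonal on monomials:
\[
\mathcal V_0y^\nu=x_\nu y^\nu,\qquad x_\nu=\kappa\beta^{2|\nu|}S_\nu,\qquad S_\nu=\sum_iZ^{1-i}(\nu_i)_4.
\]
Since $0\le S_\nu\le|\nu|^4$, we have $0\le x_\nu\le1$. The operator $\mathcal U_0$ raises the degree by four, and induction gives
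\[
\mathcal U_0^{\,j}\varphi_0=\beta^{4j^2}\Big(\frac1p\sum_iy_i^4\Big)^j\varphi_0=:\sum_{|\nu|=4j+2}w_\nu y^\nu.
\]
Therefore
\begin{equation}\label{eq:hbar}
\bar h_l=\sum_{j=0}^l\ \sum_{|\nu|=4j+2}w_\nu x_\nu^{\,l-j},\qquad w_\nu\ge0,\qquad\sum_{|\nu|=4j+2}w_\nu=p\beta^{4j^2}.
\end{equation}

\emph{Step 3: separated nodes.}
As $J^p\ge r$, we can choose a set $\mathcal I$ of $r$ multi-indices of the form
\[
\nu=4g\tau+2\be_1,\qquad\tau\in\{J,\dots,2J-1\}^p.
\]
Such an index has $|\nu|=4j+2$ with $j=g|\tau|\le2gpJ\le K$, and $w_\nu\ge\beta^{4j^2}p^{-j}$. Its coordinates lie in $[4gJ,8gJ]$. So each $(\nu_i)_4$ is an integer with $Z/64\le(3gJ)^4\le(\nu_i)_4<Z$.

Let $\nu\ne\nu'$ belong to $\mathcal I$. Uniqueness of base-$Z$ expansions gives $|S_\nu-S_{\nu'}|\ge Z^{1-p}$. If $|\nu|=|\nu'|$, it follows that $|x_\nu-x_{\nu'}|\ge\kappa\beta^{2|\nu|}Z^{1-p}$. If $|\nu'|>|\nu|$, then $|\nu'|\ge|\nu|+4g$ and $x_{\nu'}\le64\beta^{8g}x_\nu\le x_\nu/2$. Since $|\nu|\le8gpJ$, we conclude that on $\mathcal I$,
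\begin{equation}\label{eq:sep}
w_\nu\ge e^{-CJ^2},\qquad x_\nu\ge e^{-CJ},\qquad|x_\nu-x_{\nu'}|\ge e^{-CJ},
\end{equation}
with $C$ independent of $r$ and $L$.

\emph{Step 4: the determinant at $\eta=0$.}
Let $\mathbf v(x)=(1,x,\dots,x^{r-1})^\tp$. By \eqref{eq:hbar},
\[
\big(\bar h_{K+t+t'}\big)_{t,t'=0}^{r-1}=\sum_{j=0}^K\ \sum_{|\nu|=4j+2}w_\nu x_\nu^{K-j}\,\mathbf v(x_\nu)\mathbf v(x_\nu)^\tp+E.
\]
The symmetric matrix $E$ collects the terms with $j>K$, so $\norm E\le rp\beta^{4K^2}/(1-\beta)$.

Every term of the double sum is positive semidefinite. For a lower bound we keep only those with $\nu\in\mathcal I$. Let $\mathbf V$ be the Vandermonde matrix with columns $\mathbf v(x_\nu)$, $\nu\in\mathcal I$. The rows of $\mathbf V^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{\nu'\ne\nu}(x-x_{\nu'})/(x_\nu-x_{\nu'})$. By \eqref{eq:sep}, each row has $\ell^1$ norm at most $(2e^{CJ})^r$. The smallest eigenvalue of the double sum is thus at least
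\[
e^{-CJ^2}\,e^{-CJK}\,r^{-1}(2e^{CJ})^{-2r}\ge e^{-C_1JK}.
\]
Here $C_1$ is independent of $r$ and $L$, because $J\le r\le K$.

Now fix $L\ge2gp$ with $C_1/L\le2\log(1/\beta)$. Since $J\le K/L$, we have $e^{-C_1JK}\ge\beta^{2K^2}\ge2\norm E$ for large $r$. Consequently,
\begin{equation}\label{eq:det0}
\det\big(\bar h_{K+t+t'}\big)_{t,t'=0}^{r-1}\ge\big(e^{-C_1JK}/2\big)^r\ge\exp(-Cr^{2+1/p}).
\end{equation}

\emph{Step 5: the coefficient bound.}
Along the curve of Step~1, $f_r$ is a polynomial in $\eta$ whose value at zero is the determinant in \eqref{eq:det0}. By the maximum principle, $|f_r|\ge\exp(-Cr^{2+1/p})$ at some point of the curve with $|\eta|=1$. At that point, all entries of $(P,\phi)$ are bounded independently of $r$, since $\kappa_i\le1$. The polynomial $f_r$ has degree $O(r^2)$ in a fixed number of variables, so its modulus there is at most $[f_r]e^{Cr^2}$. Comparing the two bounds proves the lemma.
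\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Almost every $(P,\phi)$ with $P$ stochastic satisfies Assumption~\ref{ass:P}. Since $r^2\log r=o(r^{2+1/p})$, Lemmas~\ref{lem:ae} and~\ref{lem:key} show that almost every such pair also satisfies $|f_r(P,\phi)|\ge\exp(-Cr^{2+1/p})$ for all large $r$. Fix such a pair, and let
\[
\Delta_r=\big(\delta^{2(Lr+t+t')+1}\big)_{t,t'=0}^{r-1}.
\]
Then $\det\Delta_r$ is a polynomial in $(\alpha,R)$ of degree $O(r^2)$. In every term of its permutation expansion, the $r$ time indices have the same sum, say $k_r$. To produce the monomial $\alpha^{2k_r}R_1(\mathsf o,\mathsf v)^{2r}$, each factor $\delta^k$ must contribute $\alpha^{2k}R_1(\mathsf o,\mathsf v)^2$. The coefficient of this monomial is therefore $(\mu_{\mathsf o}/M)^rf_r(P,\phi)$.

Apply Lemma~\ref{lem:ae} in the variables $(\alpha,R)$, and then Fubini's theorem. For almost every $(P,\phi,R,\alpha)$, we obtain
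\[
|\det\Delta_r|\ge\exp(-Cr^{2+1/p})\qquad\text{for all large }r.
\]
By \eqref{eq:lti}, $\delta^k\le C^{k+1}$, so $\varsigma_1(\Delta_{2r})\le e^{Cr}$. The inequality $|\det\Delta_{2r}|\le\varsigma_1(\Delta_{2r})^r\,\varsigma_{r+1}(\Delta_{2r})^r$ now gives
\[
\varsigma_{r+1}(\Delta_{2r})\ge\exp(-Cr^{1+1/p}).
\]
Suppose that a model of order $r$ has uniform error $\varepsilon$. Replacing each $\delta^k$ in $\Delta_{2r}$ by $\hat c^\tp\hat A^k\hat x$ gives a matrix of rank at most $r$, within $2r\varepsilon$ of $\Delta_{2r}$ in operator norm. Hence $2r\varepsilon\ge\varsigma_{r+1}(\Delta_{2r})$, which proves (b).
\end{proof}

\begin{remark}
Some exceptional set is necessary in (b), since zero rewards and zero initial weights give $\delta^k\equiv0$. The lower bound uses only the first $O(r)$ values of the error curve. We have not optimized the threshold $6p+3$, and we do not identify the constants in the exponent.
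\end{remark}

\section{Discussions on Learning Rate Tuning}\label{sec:tuning}

This section shows that \eqref{eq:stab} holds for small $\alpha$. In particular, Theorem~\ref{thm:order}(b) covers the stable regime. We also show that the network does not affect $\rho$ for small $\alpha$, and that $\delta^\infty=O(\alpha)$.

\subsection{Eigenvalue perturbation analysis}
Let $a<0$ be the largest real part of an eigenvalue of $\bar A$. As in \cite{HS,GH}, we perturb from $\alpha=0$, using the following result \cite[Sections~II.1.2, II.2.3, and VII.1.3]{Kato}.

\begin{fact}\label{fact:kato}
Let $K(\alpha)$ be a polynomial whose coefficients are bounded operators. Suppose that $1$ is a semisimple eigenvalue of $K(0)$, with finite-rank spectral projection $XY$ and $YX=I$. Suppose that the rest of the spectrum lies in a disc $|z|\le\rho_0<1$. For small $\alpha$, the spectrum of $K(\alpha)$ outside the disc $|z|\le(1+\rho_0)/2$ consists of finitely many eigenvalues. They are given by convergent Puiseux series $1+\zeta_1\alpha+o(\alpha)$, where $\zeta_1$ runs over the eigenvalues of $YK'(0)X$.
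\end{fact}

\begin{theorem}\label{thm:rate}
There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the radii $\sigma(\cH_{11})$ and $\sigma(\cH_{22})$ are exactly equal to their single-agent values, and
\[
\sigma(\cH_{11})=1+a\alpha+o(\alpha)<1,\qquad\sigma(\cH_{22})=1+2a\alpha+o(\alpha)<1.
\]
If $W$ is symmetric with eigenvalues at least $-1+\omega$, where $\omega>0$, then $\alpha_0$ can be chosen to depend only on $(P,\phi,\gamma,\lambda,\omega)$. It is then independent of $M$ and of the gap between the two largest eigenvalues of $W$.
\end{theorem}

\begin{proof}
We decompose along the eigenvalues of $W$, a standard device in networked control \cite{FM}. For $w\in\mathbb C$, put $H^w_{ij}=wI_p+\alpha A_{ij}$ and
\[
\sigma_1(w,\alpha)=\sigma(\cL[H^w]),\qquad\sigma_2(w,\alpha)=\sigma(\cL[H^w\otimes H^{\bar w}]).
\]
A Schur decomposition of $W$ makes $\cH_{11}$ and $\cH_{22}$ block triangular. Their diagonal blocks are $\cL[H^w]$ and $\cL[H^w\otimes H^{w'}]$, where $w,w'$ are eigenvalues of $W$. By \eqref{eq:radius} and the Cauchy--Schwarz inequality, $\sigma(\cL[H^w\otimes H^{w'}])^2\le\sigma_2(w,\alpha)\sigma_2(w',\alpha)$. The spectrum of $W$ is closed under conjugation. Hence $\sigma(\cH_{dd})=\max_w\sigma_d(w,\alpha)$ for $d=1,2$, with the maximum over the eigenvalues of $W$. Formula \eqref{eq:radius} also gives
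\begin{equation}\label{eq:scale}
\sigma_d(w,\alpha)\le(|w|+C\alpha)^d,\qquad\text{and}\qquad\sigma_d(w,\alpha)=w^d\sigma_d(1,\alpha/w)\ \text{ if }w>0,
\end{equation}
where $C=\max_{i,j}\max_{y\in\mathcal Y}\norm{A_{ij}(y)}$.

For $w=1$ and $\alpha=0$, both operators have the form $\cH_{00}\otimes I$. Fact~\ref{fact:kato} applies with $X=\pi^\infty\otimes I$ and with $Y$ the map that sums the blocks with $\nu=0$. By Lemma~\ref{lem:L}(a), $Y\cL[F]X=\lim_k\E F_{s^ks^{k+1}}(y^k)$. Thus $YK'(0)X$ equals $\bar A$ for $d=1$ and $\bar A\otimes I+I\otimes\bar A$ for $d=2$. It follows that $\sigma_d(1,\alpha)=1+da\alpha+o(\alpha)$. All other eigenvalues of $W$ have $|w|<1$. By the first part of \eqref{eq:scale}, the maximum is attained at $w=1$ for small $\alpha$.

For the uniform claim, each Puiseux branch $\zeta(\alpha)$ of the single-agent operators satisfies $\alpha\zeta'(\alpha)/\zeta(\alpha)\to0$. Hence $|\zeta(\alpha)|/\alpha^d$ is decreasing for small $\alpha$. Taking the maximum over the branches shows that $\sigma_d(1,\alpha)/\alpha^d$ is decreasing on an interval $(0,\alpha_1]$ that does not depend on $W$. For $w\in[1/2,1]$ and $\alpha\le\alpha_1/2$, the second part of \eqref{eq:scale} then gives $\sigma_d(w,\alpha)\le\sigma_d(1,\alpha)$. The remaining eigenvalues satisfy $|w|\le\max\{1/2,1-\omega\}$, and the first part of \eqref{eq:scale} handles them uniformly.
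\end{proof}

\subsection{Steady-state estimation error analysis}
The Laurent expansion argument of \cite[Corollary~1]{GH} carries over to our operators.

\begin{corollary}
For every $\lambda\in[0,1]$, we have $q^\infty=O(\alpha)$ and $\delta^\infty=O(\alpha)$ as $\alpha\to0$.
\end{corollary}

\begin{proof}
Let $K(\alpha)$ be $\cH_{11}$ or $\cH_{22}$. By Assumption~\ref{ass:W}, $K(0)$ satisfies the hypotheses of Fact~\ref{fact:kato}. The maps $X$ and $Y$ are those of the previous proof, with a factor $\mathbf 1_M$ in $X$ and a factor $\mathbf 1_M^\tp/M$ in $Y$ for each copy of $W$. The matrix $YK'(0)X$ is again $\bar A$ or $\bar A\otimes I+I\otimes\bar A$, and is invertible.

Split the space into the range of $X$ and the kernel of $Y$. The first diagonal block of $I-K(\alpha)$ is $-\alpha YK'(0)X+O(\alpha^2)$. The second has a bounded inverse, and the off-diagonal blocks are $O(\alpha)$. The Schur complement formula gives
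\[
(I-K(\alpha))^{-1}=-\alpha^{-1}X\big(YK'(0)X\big)^{-1}Y+O(1).
\]
For $K=\cH_{11}$, we have $\cH_{10}=O(\alpha)$ and $Y\cH_{10}\pi^\infty=\alpha(\bar A\theta^*+\bar{\mathbf b})=0$. Hence $q^\infty=O(\alpha)$. Since $\cH_{21}=O(\alpha)$ and $\cH_{20}=O(\alpha^2)$, the formula in Theorem~\ref{thm:stab} gives $\delta^\infty=O(\alpha)$.
\end{proof}

\section{CONCLUSION}
We extended the exact error analysis of decentralized TD(0) to TD($\lambda$), including the stability condition, the limiting error, and the convergence rate. With eligibility traces and at least $6p+3$ states, the error curve almost never has a finite-dimensional LTI realization. For almost every such problem, order $\Theta((\log(1/\varepsilon))^{p/(p+1)})$ is necessary and sufficient to reproduce the curve within $\varepsilon$ at all times.

\begin{thebibliography}{99}
\bibitem{Sutton} R. S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Machine Learning}, vol.~3, 1988.
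\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Automatic Control}, vol.~42, 1997.
\bibitem{BRS} J. Bhandari, D. Russo, and R. Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{COLT}, 2018.
\bibitem{SY} R. Srikant and L. Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{COLT}, 2019.
\bibitem{Sun} J. Sun, G. Wang, G. B. Giannakis, Q. Yang, and Z. Yang, ``Finite-sample analysis of decentralized temporal-difference learning with linear function approximation,'' arXiv:1911.00934, 2019.
\bibitem{Doan} T. T. Doan, S. T. Maguluri, and J. Romberg, ``Finite-time performance of distributed temporal-difference learning with linear function approximation,'' \emph{SIAM J. Math. Data Sci.}, vol.~3, 2021.
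\bibitem{Yang} H. Yang, S. Zhao, and Y. Liu, ``Distributed TD tracking with linear function approximation over directed communication networks,'' arXiv:2605.04466, 2026.
\bibitem{HS} B. Hu and U. A. Syed, ``Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory,'' in \emph{NeurIPS}, 2019.
\bibitem{Costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{GH} X. Guo and B. Hu, ``Exact formulas for finite-time estimation errors of decentralized temporal difference learning with linear function approximation,'' arXiv:2204.09801, 2022.
\bibitem{SD} S. Singh and P. Dayan, ``Analytical mean squared error curves for temporal difference learning,'' \emph{Machine Learning}, vol.~32, 1998.
\bibitem{Ruelle} D. Ruelle, ``Zeta-functions for expanding maps and Anosov flows,'' \emph{Invent. Math.}, vol.~34, 1976.
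\bibitem{Fried} D. Fried, ``The zeta functions of Ruelle and Selberg I,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol.~19, 1986.
\bibitem{BJ} O. F. Bandtlow and O. Jenkinson, ``Explicit eigenvalue estimates for transfer operators acting on spaces of holomorphic functions,'' \emph{Adv. Math.}, vol.~218, 2008.
\bibitem{Chr} T. Christiansen, ``Several complex variables and the distribution of resonances in potential scattering,'' \emph{Comm. Math. Phys.}, vol.~259, 2005.
\bibitem{BN} O. F. Bandtlow and F. Naud, ``Lower bounds for the Ruelle spectrum of analytic expanding circle maps,'' \emph{Ergodic Theory Dynam. Systems}, vol.~39, 2019.
\bibitem{Jez} M. J\'ez\'equel, ``Distribution of Ruelle resonances for real-analytic Anosov diffeomorphisms,'' arXiv:2212.09881, 2022.
\bibitem{Simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society, 2005.
\bibitem{CF} O. L. V. Costa and D. Z. Figueiredo, ``Stochastic stability of jump discrete-time linear systems with Markov chain in a general Borel space,'' \emph{IEEE Trans. Automatic Control}, vol.~59, 2014.
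\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{FM} J. A. Fax and R. M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Trans. Automatic Control}, vol.~49, 2004.
\end{thebibliography}

\end{document}
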